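# Near-Optimal Edit-Robust Watermarks over Any Alphabet via Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study undetectable watermarks for language models that survive a constant fraction of adversarial insertions, deletions and substitutions. Golowich and Moitra constructed such watermarks for text of entropy rate $\alpha$. Their scheme tolerates an $\Omega(\alpha^2)$ fraction of edits, and needs an alphabet whose size is a large polynomial in the security parameter $\lambda$. Later constructions for bounded alphabets rest on the recent permuted codes conjecture and tolerate fewer edits.

We give a scheme for every alphabet $\Sigma$ of at most polynomial size, including the binary alphabet, from subexponential hardness of Learning with Errors (LWE). It withstands a fraction $p$ of edits whenever the text has slightly more than $2p\log_2(8|\Sigma|/p)$ bits of entropy per token. This is optimal up to a factor that tends to $2$ as $|\Sigma|/p$ grows. For binary text it gives the optimal order $p=\Theta(\alpha/\log(2/\alpha))$. When $|\Sigma|\ge\lambda$, the scheme tolerates every $p<\alpha$, which is tight. The proof combines a reduction from edits to erasures with a new pseudorandom code that is decoded by lattice reduction.

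## 1 Introduction

A watermark lets the holder of a secret key recognize text produced by a language model. It should leave the model's behavior unchanged for everyone else, and it should persist when the text is revised. Insertions and deletions make these goals hard to reconcile. They destroy the alignment between the text and the hidden signal, while the usual means of restoring alignment add structure that an observer can see.

Golowich and Moitra [GM24] gave the first undetectable watermark that survives a constant fraction of adversarial edits. In their scheme each token names a coordinate of a long codeword, so the alphabet and the entropy per token must both grow with the security parameter. In this paper we remove that requirement, using a lattice assumption. We also determine, up to a constant factor, how much entropy a given fraction of edits requires.

### 1.1 Setup: watermarking schemes

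A watermarking scheme consists of a key generator $\mathsf{Setup}$, a text generator $\mathsf{Wat}$ with access to the model, and a detector $\mathsf{Detect}$ with no access to the model. We ask for three properties, formalized in Section 2.

- *Undetectability* [CGZ24]: without the key, no efficient algorithm can tell polynomially many outputs of $\mathsf{Wat}$ from outputs of the model.
- *Soundness:* text chosen independently of the key is almost never flagged.
- *Edit-robustness:* a long passage of watermarked text with entropy rate at least $\alpha$ is still flagged after a fraction $p$ of edits.

Entropy rate $\alpha$ means $\alpha\log|\Sigma|$ bits of empirical entropy per token. Our adversary may inspect polynomially many watermarked outputs before choosing a passage, and may paste the edited passage into any other text.

### 1.2 Main result

**Theorem 1.1** (Informal version of Theorem 4.2). *Suppose LWE is subexponentially hard, in the sense of Assumption 3.1. For every alphabet with $2\le|\Sigma|\le\mathrm{poly}(\lambda)$ there is a sound and undetectable watermarking scheme with the following property. For all constants $p\in(0,1)$ and $\epsilon>0$, it is robust to a fraction $p$ of edits on passages of at least a fixed polynomial length whose entropy rate is at least*
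$$2p\log_{|\Sigma|}(8|\Sigma|/p)+\epsilon .$$
*If $|\Sigma|\ge\lambda$, entropy rate $p+\epsilon$ suffices.*

No scheme works for all models at entropy rate $p\log_{|\Sigma|}(|\Sigma|/(2p))-\epsilon$ (Proposition 4.3). Hence the third row below has the optimal order for binary text, and the fourth row is exactly optimal.

| Scheme | Alphabet size | Edit fraction at entropy rate $\alpha$ | Assumption |
|---|---|---|---|
| [GM24] | $\lambda^{\Theta(\frac1\alpha\log\frac1\alpha)}$ | $\Omega(\alpha^2)$ | local weak PRFs |
| [CGG+25] | $2$ | $\widetilde\Omega(\alpha^7)$ | a variant of the permuted codes conjecture |
| Theorem 4.2 | any, including $2$ | $\Omega(\alpha/\log(2/\alpha))$ | subexponential LWE |
| Theorem 4.2 | at least $\lambda$ | every constant below $\alpha$ | subexponential LWE |

As a special case we obtain a binary pseudorandom code (PRC) robust to any constant fraction $p<1/16$ of adversarial edits (Corollary 4.4).

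The assumption involves a specific exponent. It suffices that LWE in dimension $n$, with modulus about $2^{n^{1/5}}$ and polynomially bounded noise, resists attacks of size $2^{n^{0.61}}$. Known attacks on these parameters take time about $2^{n^{0.8}}$. We know of no implication in either direction between this assumption and that of [GM24].

The result has three limitations. As in [GM24], security is superpolynomial but not subexponential in $\lambda$. The adversary has neither the key nor an oracle for the detector. Finally, the polynomials involved are too large for practical use.

**Roadmap of techniques.** The proof has two independent parts.

- In Section 3 we build a PRC of any polynomial length that can be recognized from *any* $k=o(\log\lambda)$ of its symbols, although each symbol has only $o(\log\lambda)$ bits. The symbols are LWE samples under independent short secrets. Short secrets do not help an attacker. They do let the key holder find small integer relations among whichever secrets belong to the surviving symbols.
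- In Section 4 we turn any such code into a watermark. The key marks a sparse random set of short strings, each naming a coordinate of the code. Rejection sampling favors blocks of text that lie near a marked string whose coordinate is zero. An adversary who edits a block occasionally lands exactly on that marked string, and so hands one codeword symbol to the detector.

### 1.3 Additional related work

**Edit-robust codes and watermarks.** Christ and Gunn [CG24] introduced PRCs and constructed them for substitutions and random deletions. One of their constructions assumes $2^{O(\sqrt n)}$-hardness of LPN, which is similar in form to our assumption.

The work closest to ours is that of Christ, Golowich, Gunn, Moitra and Wichs [CGG+25], who obtain binary edit-robust PRCs and watermarks from permuted Reed–Solomon codes. Under their conjecture they also obtain robustness against adversaries who know the key, and plausibly subexponential security. We obtain neither of these. Mazor, Morgan and Pass [MMP26] use the same conjecture to tolerate roughly a $\delta^4$ fraction of edits when a $\delta$ fraction of the tokens carry a bit of entropy each. For bounded alphabets our theorem gives $\Omega(\delta/\log(2/\delta))$. Their result also covers growing alphabets with bounded entropy per token, which ours does not.

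From standard assumptions, binary PRCs were known for a sublinear number of edits [HLMZ26, WWYZ26]. Wang, Wang, Yu and Zheng [WWYZ26] also construct PRCs for a constant fraction of edits over any growing alphabet. For bounded alphabets they prove that, in their fully black-box model, no such code can be derived from a substitution-robust PRC. This is an obstacle to extending the approach of [GM24], and our code instead uses the algebraic structure of LWE.

**Sources of the techniques.** Letting content name codeword coordinates is the indexing idea of [GM24], and [CGG+25] applies it to blocks of logarithmic length. Hiding the useful locations from the channel also appears in [WWYZ26]. Rejection sampling is standard in steganography and watermarking [HLvA02, FGJ+23], as is the rule of never reusing a piece of key material [HCW+24]. Choosing a random marked point of a ball is related to min-wise hashing and ball carving [Bro97, AI06].

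Finding integer relations by lattice reduction is the orthogonal lattice method [NS97], and Herold and May [HM17] attack LWE instances whose *public* matrix is short. Hardness of LWE with short *secrets* is due to [ACPS09]. Our code exploits the gap between these two situations.

## 2 Preliminaries

Logarithms are base two unless a base is shown. Adversaries are polynomial-size circuits. We take $\lambda$ sufficiently large throughout, and ignore the negligible error in sampling from rational distributions. The edit distance $\mathrm{ED}(x,y)$ is the least number of insertions, deletions and substitutions turning $x$ into $y$. We write $B_r(x)=\{z\in\Sigma^*:\mathrm{ED}(x,z)\le r\}$. Substrings are contiguous.

### 2.1 Pseudorandom codes

We use zero-bit PRCs that tolerate the erasure of all but $k$ symbols.

**Definition 2.1** (Erasure PRC). Let $\mathcal Z$ be an index set of size $\mathrm{poly}(\lambda)$, and let $\Gamma$ be an alphabet with a distinguished symbol $0$. An *erasure PRC with threshold $k$* is a triple of polynomial-time algorithms $(\mathsf{KeyGen},\mathsf{Encode},\mathsf{Decode})$ with the following properties.

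- *Undetectability.* For $\mathsf{sk}\gets\mathsf{KeyGen}(1^\lambda)$, the oracle $\mathsf{Encode}(\mathsf{sk})$ is computationally indistinguishable from an oracle returning independent uniform elements of $\Gamma^{\mathcal Z}$.
- *Robustness.* For every key, every possible output $c$ of $\mathsf{Encode}(\mathsf{sk})$ and every $k$-element set $J\subseteq\mathcal Z$, we have $\mathsf{Decode}(\mathsf{sk},J,c|_J)=\mathsf{True}$.
- *Soundness.* The maximum of $\Pr_{\mathsf{sk}}[\mathsf{Decode}(\mathsf{sk},J,\hat c)=\mathsf{True}]$ over $k$-element sets $J$ and $\hat c\in\Gamma^J$ is negligible.

### 2.2 Watermarking language models

A language model over $\Sigma=\Sigma(\lambda)$ maps a prefix $t_{1:i-1}$ to a distribution $\mathsf{Model}(\cdot\mid t_{1:i-1})$ on $\Sigma$. The probabilities are rational and computable in polynomial time. Outputs are padded to a common length $L_{\max}\le\mathrm{poly}(\lambda)$. As in [GM24], the prompt is regarded as part of the model. The *empirical entropy* of an output $t$ on an interval $I$ is
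$$H^I(t)=\sum_{i\in I}-\log\mathsf{Model}(t_i\mid t_{1:i-1}).$$

**Definition 2.2.** Let $(\mathsf{Setup},\mathsf{Wat},\mathsf{Detect})$ be polynomial-time algorithms, with the key drawn by $\mathsf{Setup}(1^\lambda)$.

- The scheme is *sound* if $\mathsf{Detect}$ accepts each fixed string of polynomial length with negligible probability.
- It is *undetectable* if oracle access to $\mathsf{Wat}$ is computationally indistinguishable from oracle access to independent outputs of the model.
- Consider an adversary that queries $\mathsf{Wat}$ and then outputs a string $y$. Call $y$ *$(p,\alpha,L_0)$-admissible* if there are a reply $t$, an interval $I$ of length $L\ge L_0$, and a substring $y'$ of $y$ such that
$$H^I(t)\ge\alpha L\log|\Sigma|\qquad\text{and}\qquad \mathrm{ED}(t_I,y')\le pL .$$
The scheme is *$(p,\alpha,L_0)$-robust* if every adversary has negligible probability of producing an admissible string that $\mathsf{Detect}$ rejects.

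For an undetectable scheme with $L_0\ge\lambda$, this implies the substring robustness of [GM24] with $\beta(L)=\alpha L+2L_0$, where the channel acts on the substring. Indeed, a given interval shorter than $L_0$ has empirical entropy at least $2L_0\log|\Sigma|$ with probability at most $|\Sigma|^{-L_0}$ under the model, and hence with negligible probability under $\mathsf{Wat}$.

## 3 Erasure PRCs from LWE

We use the following quantitative form of Regev's assumption [Reg05].

**Assumption 3.1** (Subexponential LWE). *There are constants $a\in(0,1/3)$ and $b<1$ with*
$$b>\max\{(1+a)/2,\ 1-2a\},$$
*and an efficiently samplable distribution $\chi=\chi_n$ on $\mathbb Z\cap[-n,n]$, such that the following holds for all large $n$. Let $q=2^{\lceil n^a\rceil}$ and let $s\in\mathbb Z_q^n$ be uniform. No circuit of size $2^{n^b}$ has advantage more than $2^{-n^b}$ in distinguishing independent samples*
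$$(u,\langle u,s\rangle+e),\qquad u\sim\mathrm{Unif}(\mathbb Z_q^n),\quad e\sim\chi,$$
*from independent uniform elements of $\mathbb Z_q^{n+1}$.*

The usual choice of $\chi$ is the discrete Gaussian of parameter $2\sqrt n$, which truncation to $[-n,n]$ changes by only $2^{-\Omega(n)}$. Known attacks take time $2^{\widetilde O(n^{1-a})}$, and $1-a$ exceeds the required lower bound on $b$ for every $a\in(0,1/3)$. One valid pair $(a,b)$ is enough. The example in Section 1.2 is $(1/5,\,0.61)$.

The decoder relies on the following unconditional lemma.

**Lemma 3.2** (Short relations). *Fix $a\in(0,1/3)$, let $n$ be large, and put $q=2^{\lceil n^a\rceil}$. There is a deterministic algorithm that, given $s_1,\dots,s_{2n}\in\mathbb Z^n\cap[-n,n]^n$, finds a nonzero $w\in\mathbb Z^{2n}$ with $\sum_iw_is_i=0$ and $\|w\|_1\le q^{1/4}$. It runs in time $2^{O(n^{1-2a}\log^5n)}$.*

**The PRC construction.** Fix $b_0$ with $\max\{(1+a)/2,1-2a\}<b_0<b$, and set
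$$\kappa=\lceil\log\lambda\rceil,\qquad n=\lceil\kappa^{1/b_0}\rceil,\qquad k=\lceil n^{(1+a)/2}\rceil,\qquad m=3\lceil n^{(1-a)/2}\rceil,\qquad \Gamma=\mathbb Z_q^m .$$
Note that $km\ge3n$.

> **Algorithm 1: Erasure PRC with index set $\mathcal Z$**
>
> $\mathsf{KeyGen}(1^\lambda)$. For each $z\in\mathcal Z$, draw $S_z\sim\chi^{m\times n}$ and $v_z\sim\mathrm{Unif}(\Gamma)$. Return $\mathsf{sk}=(S_z,v_z)_{z\in\mathcal Z}$.
>
> $\mathsf{Encode}(\mathsf{sk})$. Draw $u\sim\mathrm{Unif}(\mathbb Z_q^n)$, and draw $e_z\sim\chi^m$ for each $z$. Return $c$, where $c_z=S_zu+e_z+v_z \bmod q$.
>
> $\mathsf{Decode}(\mathsf{sk},J,\hat c)$.
> 1. Stack the matrices $S_z$ for $z\in J$, and likewise the vectors $\hat c_z-v_z$. Keep the first $3n$ rows $s_1,\dots,s_{3n}$ and the corresponding entries $f\in\mathbb Z_q^{3n}$. Set $R=\{1,\dots,3n\}$.
> 2. For $j=1,\dots,n$, apply Lemma 3.2 to the first $2n$ rows indexed by $R$. This gives a relation $w^j\in\mathbb Z^{3n}$ supported in $R$. Remove from $R$ the least index $i_j$ with $w^j_{i_j}\ne0$.
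> 3. Return $\mathsf{True}$ if and only if every $\langle w^j,f\rangle$ is congruent modulo $q$ to an integer of absolute value at most $nq^{1/4}$.

**Theorem 3.3.** *Under Assumption 3.1 there is a constant $\delta>0$ such that, for every index set $\mathcal Z$ of polynomial size, Algorithm 1 is an erasure PRC with $k=O(\kappa^{1-\delta})$ and $\log|\Gamma|=O(\kappa^{1-\delta})$.*

**Proof overview.** Each row of each $S_z$ is an independent LWE secret, so undetectability follows from a hybrid argument. An integer relation among the rows cancels $u$ and leaves a small combination of the errors, which gives robustness.

The reason decoding is cheaper than attacking is that the two tasks involve different lattices. The standard attack seeks short relations among uniform vectors modulo $q$, in a lattice of determinant $q^n$. The key holder seeks relations among vectors with entries at most $n$, in a lattice of determinant $n^{O(n)}$. This lowers the exponent of the running time from about $n/\log q$ to about $n/\log^2q$. We choose $n$ so that $\log\lambda$ lies between the two. The proofs are in Appendix A.

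## 4 From erasure PRCs to watermarking

Fix $\Sigma$ with $2\le|\Sigma|\le\mathrm{poly}(\lambda)$. Keep $\kappa=\lceil\log\lambda\rceil$, and put
$$\ell=\left\lceil\frac{\log\lambda}{\log|\Sigma|}\right\rceil\le\kappa,\qquad \mathcal Z=\{z\in\Sigma^*:|z|\le2\ell\}.$$
Since $|\Sigma|^\ell\le\lambda|\Sigma|$, the set $\mathcal Z$ has polynomial size. Take an erasure PRC indexed by $\mathcal Z$, with alphabet $\Gamma$ and threshold $k$.

For each radius $r\in\{0,\dots,\ell\}$ define
$$N_r=\sum_{i=0}^r\binom{\ell+r}{i}(2|\Sigma|)^i,$$
and let $V_r$ be the least power of two with $V_r\ge N_r$. This bounds the size of an edit ball of radius $r$ (Lemma B.3). Set
$$T_r=\kappa^8V_r,\qquad T=T_\ell,\qquad K=\kappa^2|\Gamma|,\qquad \tau_r=\frac1{4KT_rV_r},\qquad L_0=(\lambda+2)T\ell .$$
Every $T_r$ divides $T$. Also $V_\ell\le2(8|\Sigma|)^\ell\le2(\lambda|\Sigma|)^4$, so $L_0$ is polynomial in $\lambda$.

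We divide the output into *blocks* of $\ell$ tokens, and group the blocks into *epochs* of $T$ blocks. For each $r$, an epoch splits into consecutive *$r$-frames* of $T_r$ blocks. If the last epoch is incomplete, we extend the model by a deterministic token and truncate afterwards.

Let $P_g$ be the model's distribution of block $g$, given the blocks already output. A string $x\in\Sigma^\ell$ is *$r$-light at $g$* if $P_g(x)\le\tau_r$.

> **Algorithm 2: Watermarking from an erasure PRC**
>
> $\mathsf{Setup}(1^\lambda)$. Draw $\mathsf{sk}\gets\mathsf{KeyGen}(1^\lambda)$. For each $r$, form a set $\mathcal M_r$ of *marked* strings by including each $z\in\mathcal Z$ independently with probability $1/V_r$. The key is $(\mathsf{sk},\mathcal M_0,\dots,\mathcal M_\ell)$.
>
> $\mathsf{Wat}$. At the start of each epoch, draw $r$ uniformly from $\{0,\dots,\ell\}$. At the start of each $r$-frame of that epoch, draw $c\gets\mathsf{Encode}(\mathsf{sk})$ and set $U=\emptyset$. To produce block $g$, run up to $K$ trials:
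> 1. Draw a *candidate* $x\sim P_g$.
> 2. If $x$ is $r$-light at $g$ and $B_r(x)\cap\mathcal M_r\neq\emptyset$, choose its *anchor* $z$ uniformly from $B_r(x)\cap\mathcal M_r$. Otherwise it has no anchor.
> 3. If it has an anchor $z\notin U$, set $\xi=c_z$ and add $z$ to $U$. Otherwise draw $\xi\sim\mathrm{Unif}(\Gamma)$.
> 4. If $\xi=0$, *accept* $x$ as block $g$ and stop the trials. Otherwise *reject* it.
>
> If all $K$ candidates are rejected, use a fresh sample from $P_g$ as block $g$.
>
> $\mathsf{Detect}(y)$. For each $r$ and each substring $y'$ of $y$, let $A_r(y')$ be the set of elements of $\mathcal M_r$ that are substrings of $y'$. Whenever $|A_r(y')|\le\kappa^{14}$, run $\mathsf{Decode}(\mathsf{sk},J,0^J)$ for all $k$-element sets $J\subseteq A_r(y')$. Return $\mathsf{True}$ if and only if some call does.

Define the entropy threshold
$$\alpha^\star(p)=\begin{cases}2p\log_{|\Sigma|}(8|\Sigma|/p)&\text{if }|\Sigma|<\lambda,\\ p&\text{if }|\Sigma|\ge\lambda.\end{cases}$$

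**Theorem 4.1** (Watermarking from erasure PRCs). *Suppose the erasure PRC satisfies $k\log\kappa=O(\kappa)$ and $\log|\Gamma|=o(\kappa)$. Then for every language model over $\Sigma$, Algorithm 2 runs in polynomial time, is sound and undetectable, and is $(p,\alpha^\star(p)+\epsilon,L_0)$-robust for all constants $p\in(0,1)$ and $\epsilon>0$.*

The code of Theorem 3.3 meets both conditions, which gives our main theorem.

**Theorem 4.2** (Main theorem). *Suppose Assumption 3.1 holds, and let $2\le|\Sigma|\le\mathrm{poly}(\lambda)$. For every language model over $\Sigma$, Algorithm 2 instantiated with Algorithm 1 is a sound and undetectable watermarking scheme. It is $(p,\alpha^\star(p)+\epsilon,L_0)$-robust for all constants $p\in(0,1)$ and $\epsilon>0$. Neither the scheme nor the polynomial $L_0$ depends on $p$ or $\epsilon$.*

For every alphabet we have $\alpha^\star(p)\le2p\log(16/p)$. Thus entropy rate $\alpha$ suffices for $p=\Omega(\alpha/\log(2/\alpha))$. The next proposition shows that little more is possible. It quantifies the observation in [GM24] that an adversary can overwrite the tokens that carry the entropy.

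**Proposition 4.3.** *Fix $p\in(0,1)$, $\epsilon>0$ and a polynomial $L_1$, and let $\alpha\le p\log_{|\Sigma|}(|\Sigma|/(2p))-\epsilon$. There is a model over $\Sigma$ for which no sound and undetectable scheme is $(p,\alpha,L_1)$-robust.*

**Corollary 4.4.** *Under Assumption 3.1 there is a binary zero-bit secret-key PRC that is robust to every efficient channel making at most a fraction $p$ of edits, for every constant $p<1/16$.*

### 4.1 Proof overview for Theorem 4.1

Suppose first that the codewords are truly uniform. No coordinate is read twice, so every candidate is accepted with probability $1/|\Gamma|$ regardless of its content. The text therefore has exactly the model's distribution. In addition, the text and the adversary's edits are independent of the marked sets.

Suppose the adversary changes an $r$-light block $x$ into a string $z$ at distance $r$. With probability $1/V_r$ the string $z$ is marked. Edit balls contain few marked strings, so $z$ then has a fair chance of being the anchor of $x$. In that case $c_z=0$, unless a rejected candidate used $z$ first.

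An edited frame of $T_r$ blocks contains only polylogarithmically many marked strings. If the entropy is high enough, then in some frame at least $k$ of them are zeros of $c$. The detector can afford to try all $k$-element subsets, and it never needs to recover the alignment.

The factor $2$ arises as follows. A frame needs about $V_r$ blocks before marked strings appear. Each light candidate lies near a given $z$ with probability at most $V_r\tau_r$. To keep rejected candidates away from $z$ we therefore take $\tau_r\approx V_r^{-2}$, which asks for about $2\log V_r$ bits of entropy in the block. The formal proof is in Appendix B.

## References

- [ACPS09] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO 2009.
- [AI06] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.
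- [Bro97] A. Broder. On the resemblance and containment of documents. SEQUENCES 1997.
- [CG24] M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.
- [CGG+25] M. Christ, N. Golowich, S. Gunn, A. Moitra, D. Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918.
- [CGZ24] M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT 2024.
- [FGJ+23] J. Fairoze et al. Publicly-detectable watermarking for language models. arXiv:2310.18491.
- [GM24] N. Golowich, A. Moitra. Edit distance robust watermarks via indexing pseudorandom codes. NeurIPS 2024. arXiv:2406.02633.
- [GN08] N. Gama, P. Nguyen. Finding short lattice vectors within Mordell's inequality. STOC 2008.
- [HCW+24] Z. Hu et al. Unbiased watermark for large language models. ICLR 2024.
- [HLMZ26] S. Huang, X. Li, S. Mao, Z. Zhou. High-rate public-key pseudorandom codes for edit errors. arXiv:2605.19402.
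- [HLvA02] N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. CRYPTO 2002.
- [HM17] G. Herold, A. May. LP solutions of vectorial integer subset sums: cryptanalysis of Galbraith's binary matrix LWE. PKC 2017.
- [KB79] R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J. Comput., 1979.
- [MMP26] N. Mazor, A. Morgan, R. Pass. Can we watermark low-entropy LLM outputs? arXiv:2604.12051.
- [NS97] P. Nguyen, J. Stern. Merkle–Hellman revisited: a cryptanalysis of the Qu–Vanstone cryptosystem based on group factorizations. CRYPTO 1997.
- [Reg05] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. STOC 2005.
- [Sch87] C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. Theoret. Comput. Sci., 1987.
- [WWYZ26] L. Wang, Y. Wang, Z. Yu, X. Zheng. Exact black-box thresholds for edit-resilient pseudorandom codes. arXiv:2612.45116.

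## A Erasure PRCs

### A.1 Proof of Lemma 3.2

Put
$$\beta=\lceil n^{1-2a}\log^4n\rceil,\qquad d=\beta\,\lceil n^a/\log^2n\rceil .$$
For large $n$ we have $n^{1-a}\log^2n\le d\le n$.

The quantity $j-\mathrm{rank}(s_1,\dots,s_j)$ starts at $0$, increases by at most one at each step, and is at least $d$ when $j=n+d$. Let $j\le2n$ be the first index at which it equals $d$. Then
$$\mathcal L=\Big\{w\in\mathbb Z^j:\sum_{i\le j}w_is_i=0\Big\}$$
is a lattice of rank $d$, and Theorem D.1(a) computes a basis for it.

We next show that $\mathcal L$ contains a short vector. Let $\rho=j-d\le n$, and choose $\rho$ coordinates such that projection onto them is injective on the span of $s_1,\dots,s_j$. Let $X=\lfloor(4n^2)^{n/d}\rfloor$. As $w$ ranges over $\{0,\dots,X\}^j$, the projection of $\sum_iw_is_i$ takes at most
$$(2jnX+1)^\rho\le(4n^2)^n(X+1)^\rho<(X+1)^j$$
values. Two choices of $w$ therefore collide. Their difference is a nonzero element of $\mathcal L$ of Euclidean norm at most $\sqrt{2n}\,X$.

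Theorem D.1(b), with block size $\beta$, now finds a nonzero $w\in\mathcal L$ with $\|w\|_1\le2nX\beta^{O(d/\beta)}$. Hence
$$\log\|w\|_1\le\log(2n)+\frac nd\log(4n^2)+O\Big(\frac d\beta\log\beta\Big)=O\Big(\frac{n^a}{\log n}\Big)\le\frac14\log q$$
for large $n$. Pad $w$ with zeros to length $2n$. The running time is $\beta^{O(\beta)}\mathrm{poly}(n)=2^{O(n^{1-2a}\log^5n)}$. ∎

### A.2 Proof of Theorem 3.3

Both $k$ and $\log|\Gamma|=m\lceil n^a\rceil$ are $O(n^{(1+a)/2})=O(\kappa^{1-\delta})$, where $\delta=1-(1+a)/(2b_0)>0$. Since $1-2a<b_0$, the decoder runs in time $2^{o(\kappa)}\mathrm{poly}(\lambda)$. Key generation and encoding plainly take polynomial time. Since $b>b_0$, we also have
$$2^n\ge2^{n^b}\ge2^{\kappa^{b/b_0}}=\lambda^{\omega(1)}.\tag{1}$$
The next three lemmas verify Definition 2.1.

**Lemma A.1** (Soundness). *For fixed $J$ and $\hat c$, the decoder accepts with probability at most $2^{-n}$.*

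*Proof.* Condition on the matrices $S_z$. This fixes all $w^j$ and $i_j$, while $f$ remains uniform because of the pads $v_z$. By construction, $w^j$ vanishes at $i_1,\dots,i_{j-1}$ and is nonzero at $i_j$.

Reveal the coordinates of $f$ outside $\{i_1,\dots,i_n\}$, and then reveal $f_{i_n},\dots,f_{i_1}$ in that order. The value $\langle w^j,f\rangle$ is determined when $f_{i_j}$ is revealed. Multiplication by $w^j_{i_j}$ on $\mathbb Z_q$ has fibers of size at most $\gcd(w^j_{i_j},q)\le q^{1/4}$. So, given everything revealed earlier, test $j$ passes with probability at most
$$q^{1/4}(2nq^{1/4}+1)/q\le1/2 .$$
Multiplying these $n$ bounds proves the lemma. ∎

**Lemma A.2** (Undetectability). *Under Assumption 3.1, the outputs of $\mathsf{Encode}$ are indistinguishable from uniform.*

*Proof.* We first recall the reduction to short secrets from [ACPS09]. Write the first $n$ samples of an LWE challenge as $(A,\eta)$, with $A\in\mathbb Z_q^{n\times n}$. As $q$ is a power of two, $A$ is invertible with probability $\prod_{i=1}^n(1-2^{-i})>1/4$. If it is not invertible, output $0$. Otherwise map each later sample $(u,\theta)$ to
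$$(u',\ \theta+\langle u',\eta\rangle),\qquad u'=-A^{-\top}u .$$
Uniform samples remain uniform. If $\eta=As+s'$ with $s'\sim\chi^n$, and $\theta=\langle u,s\rangle+e$, the result is $(u',\langle u',s'\rangle+e)$ with $u'$ uniform. By (1), circuits of size $\mathrm{poly}(\lambda)$ therefore have advantage at most $4\cdot2^{-n^b}$ against LWE with secret drawn from $\chi^n$.

View a codeword as a list of $m|\mathcal Z|$ elements of $\mathbb Z_q$. In hybrid $i$, replace the first $i$ elements of every codeword by fresh uniform values. Consecutive hybrids can be simulated from a short-secret challenge. The simulator samples all pads and all secret rows except the $i$th. For each query it takes a new challenge sample $(u',\theta')$, uses $u'$ as the vector $u$, and uses $\theta'$ plus the pad as element $i$. It generates the other elements itself.

The total advantage is thus at most $4m|\mathcal Z|2^{-n^b}$, which is negligible by (1). ∎

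**Lemma A.3** (Robustness). *The decoder accepts $(J,c|_J)$ for every codeword $c$ and every $k$-element set $J$.*

*Proof.* We have $f_i\equiv\langle s_i,u\rangle+e_i\pmod q$ with $|e_i|\le n$. Since $\sum_iw^j_is_i=0$, it follows that $\langle w^j,f\rangle\equiv\sum_iw^j_ie_i$. This integer has absolute value at most $n\|w^j\|_1\le nq^{1/4}$. ∎

## B Watermarks from erasure PRCs

We prove Theorem 4.1. The algorithms $\mathsf{Setup}$ and $\mathsf{Wat}$ take polynomial time because $|\mathcal Z|$, $T$ and $K$ are polynomially bounded. The detector makes at most $(\ell+1)(|y|+1)^2\kappa^{14k}$ calls to $\mathsf{Decode}$, and $\kappa^{14k}=2^{O(\kappa)}$ is polynomial.

### B.1 Soundness and undetectability

**Lemma B.1** (Soundness). *Algorithm 2 is sound.*

*Proof.* Fix $y$ and condition on the marked sets. This determines the polynomially many sets $J$ that are tested, independently of $\mathsf{sk}$. Soundness of the PRC and a union bound finish the proof. ∎

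In the *ideal experiment*, an adversary interacts with $\mathsf{Wat}$, but each call to $\mathsf{Encode}$ is replaced by a uniform element of $\Gamma^{\mathcal Z}$.

**Lemma B.2** (Undetectability and independence). *In the ideal experiment, the joint law of the replies, the adversary's output, the radii, the candidates, the marked sets and the anchors can be generated in three stages.*

1. *Run the adversary, answering its queries with independent outputs of the model.*
2. *Draw an independent uniform radius for each epoch. Independently for each block $g$, draw the number of rejections, which is the number of failures before the first success in trials of success probability $1/|\Gamma|$, capped at $K$. Draw that many rejected candidates independently from $P_g$. If there are fewer than $K$, the block from Stage 1 is the accepted candidate.*
3. *Draw the marked sets independently of Stages 1 and 2. Then choose the anchors independently, as in step 2 of $\mathsf{Wat}$.*

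*Consequently, Algorithm 2 is undetectable.*

*Proof.* The set $U$ ensures that each coordinate of each codeword is read at most once. Given the entire past, the value $\xi$ in step 3 is therefore uniform in both branches. We may replace step 3 by a fresh uniform draw without changing the joint law in question.

After this replacement, the marked sets and anchors influence none of the other listed variables, so they can be drawn last. The values $\xi$ are independent of the candidates. Given the past, the output block thus has law $P_g$ and is independent of the number of rejections and of the rejected candidates. Those variables and the radii have no effect on later blocks or on the adversary. They can therefore be drawn after the interaction ends.

In particular, ideal replies are independent outputs of the model. Since $\mathsf{Wat}$ is efficient and uses $\mathsf{sk}$ only through $\mathsf{Encode}$, undetectability of the PRC implies undetectability of the watermark. ∎

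### B.2 Lemmas for robustness

**Lemma B.3** (Edit balls). *Let $0\le r\le\ell$. Each $x\in\Sigma^\ell$ has $|B_r(x)|\le N_r$, and each $z\in\Sigma^*$ has $|B_r(z)\cap\Sigma^\ell|\le N_r$. Moreover, for every $p\in(0,1)$,*
$$\log N_r\le r\log(2|\Sigma|/p)+(\ell+r)\log(1+p).\tag{2}$$

*Proof.* An alignment of $x\in\Sigma^\ell$ and $z$ with cost at most $r$ has at most $\ell+r$ columns. Given either string, the other is determined by the set of non-matching columns and the operation in each. There are $2|\Sigma|$ operations: one deletion, $|\Sigma|$ insertions and $|\Sigma|-1$ substitutions. This proves both counting bounds. For (2), use $(2|\Sigma|)^i\le(2|\Sigma|/p)^rp^i$ for $i\le r$, and then the binomial theorem. ∎

It follows that, for every block $g$, every preceding text and every string $z$,
$$\Pr_{x\sim P_g}\big[x\text{ is $r$-light at $g$ and }\mathrm{ED}(x,z)\le r\big]\le V_r\tau_r=\frac1{4KT_r}.\tag{3}$$

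For an output with blocks $x_1,x_2,\dots$, write $h_g=-\log P_g(x_g)$. Put $\Lambda=\ell\log|\Sigma|$, so that $\Lambda\ge\log\lambda$.

**Definition B.4** (Typical output). An output is *typical* if both of the following hold.

- **(T1)** For every $M$, every run of $M$ consecutive blocks satisfies $\sum_g\max\{h_g-\Lambda,0\}\le M+\kappa^2$.
- **(T2)** For every $r$, every $r$-frame $F$ and every $z\in\mathcal Z$, fewer than $\kappa^2$ blocks $g\in F$ are such that $x_g$ is $r$-light at $g$ and $\mathrm{ED}(x_g,z)\le r$.

**Lemma B.5.** *An output of the model is typical except with negligible probability.*

*Proof.* Given the preceding blocks,
$$\mathbb E\big[2^{\max\{h_g-\Lambda,0\}}\big]\le1+\sum_{x:P_g(x)>0}P_g(x)\frac{2^{-\Lambda}}{P_g(x)}\le2 .$$
Iterating this bound and applying Markov's inequality, (T1) fails for a fixed run with probability at most $2^{-\kappa^2}$. By (3) and Lemma D.2(a), (T2) fails for fixed $r,F,z$ with probability at most $1/(\kappa^2)!$. Both bounds are negligible, and there are polynomially many cases. ∎

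The next lemma is deterministic. It is the only place where the entropy threshold is used.

**Lemma B.6** (Rich frames). *Fix $p\in(0,1)$ and $\epsilon>0$, and let $\lambda$ be large. Suppose a typical output $t$ witnesses that $y$ is $(p,\alpha^\star(p)+\epsilon,L_0)$-admissible. Then for each of at least $\epsilon\lambda/2$ epochs of $t$ there are a radius $r$, an $r$-frame $F$ in that epoch, a substring $y_F$ of $y$ and a set $Y\subseteq\mathcal Z$ such that:*

- **(R1)** *$|y_F|\le2\kappa^4T_r$, and every element of $Y$ is a substring of $y_F$;*
- **(R2)** *$|Y|\ge\kappa^4V_r$;*
- **(R3)** *there is an injection $z\mapsto g(z)$ from $Y$ to $F$ such that $x_{g(z)}$ is $r$-light at $g(z)$ and $\mathrm{ED}(x_{g(z)},z)\le r$.*

*Proof.* Let $I$ be the witnessing interval and $L\ge L_0$ its length. Let $\mathcal G$ be the set of blocks in the epochs contained in $I$, and put $M=|\mathcal G|$. Then $M\ell\le L\le(M+2T)\ell$. It follows that $M\ge\lambda T$ and $L\le2M\kappa$.

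Take an alignment of cost at most $pL$ between $t_I$ and a substring of $y$, and cut it at the block boundaries. This gives consecutive substrings $y_g$ of $y$, for $g\in\mathcal G$, such that the distances $r_g=\mathrm{ED}(x_g,y_g)$ satisfy $\sum_{g\in\mathcal G}r_g\le pL$. Call $g$ *good* if $r_g\le\ell$ and $x_g$ is $r_g$-light at $g$.

**Step 1: Truncating the entropy.** The part of $I$ outside $\mathcal G$ lies in at most two epochs. By (T1), each has empirical entropy at most $T\Lambda+T+\kappa^2\le3T\Lambda$. Applying (T1) to $\mathcal G$ as well, and using $L\log|\Sigma|\ge M\Lambda$, we get
$$\sum_{g\in\mathcal G}\min\{h_g,\Lambda\}\ \ge\ H^I(t)-6T\Lambda-M-\kappa^2\ \ge\ \alpha^\star(p)L\log|\Sigma|+(\epsilon-o(1))M\Lambda.\tag{4}$$

**Step 2: Counting good blocks.** Let $\Delta=\log(16\kappa^8K)$. Since $\log|\Gamma|=o(\kappa)$, we have $\Delta=o(\Lambda)$. Since $V_r\le2N_r$, we also have $\log(1/\tau_r)\le2\log N_r+\Delta$. For integers $r\ge0$ define
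$$\varphi(r)=\begin{cases}2r\log(2|\Sigma|/p)+2(\ell+r)\log(1+p)&\text{if }|\Sigma|<\lambda,\\ r\log|\Sigma|&\text{if }|\Sigma|\ge\lambda.\end{cases}$$
We claim that every block that is not good satisfies
$$\min\{h_g,\Lambda\}\le\varphi(r_g)+\Delta.\tag{5}$$

Suppose first that $|\Sigma|<\lambda$. If $r_g>\ell$, then $\varphi(r_g)\ge\Lambda$. Otherwise $h_g<\log(1/\tau_{r_g})$, and (2) gives the claim.

Suppose next that $|\Sigma|\ge\lambda$, so that $\ell=1$. If $r_g\ge1$, then $\varphi(r_g)\ge\Lambda$. If $r_g=0$, then $h_g<\log(1/\tau_0)\le\Delta$, because $N_0=1$. This proves (5).

In both cases,
$$\sum_{g\in\mathcal G}\varphi(r_g)\le\alpha^\star(p)L\log|\Sigma|.\tag{6}$$
For $|\Sigma|\ge\lambda$ this is immediate. For $|\Sigma|<\lambda$ the sum is at most
$$2pL\log(2|\Sigma|/p)+2L(1+p)\log(1+p)\le2pL\log(8|\Sigma|/p),$$
since $(1+p)\log(1+p)\le2p$ on $[0,1]$ by convexity.

By (5) and (6), the blocks that are not good contribute at most $\alpha^\star(p)L\log|\Sigma|+M\Delta$ to the sum in (4). A good block contributes at most $\Lambda$. Hence there are at least $(\epsilon-o(1))M$ good blocks.

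**Step 3: Selecting frames.** Assign each good block $g$ to the pair $(r_g,F)$, where $F$ is the $r_g$-frame containing it. Discard a pair $(r,F)$ if $\sum_{g\in F}r_g>\kappa^4T_r$, or if fewer than $T_r/\kappa^2$ blocks are assigned to it.

For a fixed $r$, the frames discarded for the first reason contain at most $L/\kappa^4\le2M/\kappa^3$ blocks in total. Those discarded for the second reason have at most $M/\kappa^2$ blocks assigned in total. There are at most $\kappa+1$ radii, so only $o(M)$ good blocks are lost. At least $\epsilon M/2$ remain, and they meet at least $\epsilon M/(2T)\ge\epsilon\lambda/2$ epochs.

In each of these epochs choose a remaining pair $(r,F)$. Let $y_F$ be the concatenation of the $y_g$ for $g\in F$. Let $Y$ be the set of strings $y_g$ with $g$ assigned to $(r,F)$. These strings have length at most $\ell+r\le2\ell$, so $Y\subseteq\mathcal Z$.

We have $|y_F|\le T_r\ell+\kappa^4T_r$, which gives (R1). By (T2), each element of $Y$ arises from fewer than $\kappa^2$ assigned blocks. Thus $|Y|\ge T_r/\kappa^4=\kappa^4V_r$, which is (R2). Choosing one assigned block for each element of $Y$ gives (R3). ∎

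### B.3 Proof of robustness

Let $y$ denote the adversary's output. In either the real or the ideal experiment, let $\mathcal E$ be the following event:

> There are a frame generated by $\mathsf{Wat}$, with radius $r$ and codeword $c$, and a substring $y'$ of $y$, such that $|A_r(y')|\le\kappa^{14}$ and $c_z=0$ for at least $k$ elements $z\in A_r(y')$.

**Lemma B.7.** *Fix $p\in(0,1)$ and $\epsilon>0$. In the ideal experiment, the probability that $y$ is $(p,\alpha^\star(p)+\epsilon,L_0)$-admissible and $\mathcal E$ fails is negligible.*

*Proof.* We reveal the randomness in the three stages of Lemma B.2.

**Step 1: The text and the edits.** By Lemma B.5, all replies are typical except with negligible probability. Condition on an outcome of Stage 1 in which they are typical and $y$ is admissible. This fixes all the distributions $P_g$. Fix epochs and tuples $(r,F,y_F,Y)$ as in Lemma B.6.

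**Step 2: The radii and the rejected candidates.** For one such tuple, call $z\in Y$ *spoiled* if some rejected candidate $x$ for some block $g\in F$ is $r$-light at $g$ and has $\mathrm{ED}(x,z)\le r$. The frame has at most $KT_r$ rejected candidates. By (3), each $z$ is spoiled with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at most half of $Y$ is spoiled.

Independently, the radius drawn for the epoch equals $r$ with probability $1/(\ell+1)$. Call the epoch *successful* if both events occur. Under our conditioning, different epochs succeed independently. The probability that none succeeds is at most
$$\Big(1-\frac1{2\kappa+2}\Big)^{\epsilon\lambda/2},$$
which is negligible. Also, a given block has $K$ rejections with probability $(1-1/|\Gamma|)^K\le e^{-\kappa^2}$.

Condition on an outcome of Stage 2 in which some epoch succeeds and every block is an accepted candidate. Let $(r,F,y_F,Y)$ belong to the first successful epoch, and let $Y'\subseteq Y$ be its set of unspoiled strings. By (R2), $|Y'|\ge\kappa^4V_r/2$.

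**Step 3: The marks and the anchors.** Everything fixed so far is independent of $\mathcal M_r$. By Lemma D.2, each of the following statements holds except with negligible probability.

1. *Every $x\in\Sigma^\ell$ has $|B_r(x)\cap\mathcal M_r|\le\kappa^2$.* Each ball has at most $V_r$ elements, so the failure probability is at most $|\Sigma|^\ell/(\kappa^2)!$.
2. *$|A_r(y_F)|\le\kappa^{14}$.* By (R1), at most $2\ell|y_F|+1\le5\kappa^{13}V_r$ elements of $\mathcal Z$ are substrings of $y_F$. The failure probability is at most $(5e/\kappa)^{\kappa^{14}}$.
3. *$|Y'\cap\mathcal M_r|\ge\kappa^4/4$.* The mean is at least $\kappa^4/2$, so the failure probability is at most $e^{-\kappa^4/16}$.

Condition on marked sets satisfying all three statements. By (R3) and statement 1, each $z\in Y'\cap\mathcal M_r$ is chosen as the anchor of the accepted candidate $x_{g(z)}$ with probability at least $\kappa^{-2}$. These choices are independent because $z\mapsto g(z)$ is injective.

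Let $Y''$ be the set of $z$ for which this happens. By statement 3, $\mathbb E|Y''|\ge\kappa^2/4$. Hence $|Y''|\ge\kappa^2/8\ge k$, except with probability $e^{-\kappa^2/32}$.

**Step 4: Locating zeros of the codeword.** Consider any run of the ideal experiment with the properties above. The epoch's radius is $r$, so $F$ is a frame that $\mathsf{Wat}$ generated. Let $c$ be its codeword.

For $z\in Y''$, consider the first trial in $F$ whose candidate had anchor $z$. At that moment $z\notin U$, so the trial used $\xi=c_z$. Its candidate was $r$-light and within distance $r$ of $z$. Since $z$ is unspoiled, that candidate was not rejected. Therefore $c_z=0$.

Finally, $Y''\subseteq A_r(y_F)$ by (R1). Together with statement 2, this shows that $\mathcal E$ holds with $y'=y_F$. ∎

**Lemma B.8** (Robustness). *Algorithm 2 is $(p,\alpha^\star(p)+\epsilon,L_0)$-robust for all constants $p\in(0,1)$ and $\epsilon>0$.*

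*Proof.* Put $\alpha=\alpha^\star(p)+\epsilon$ and fix an adversary. Call $y$ *nearly admissible* if it satisfies the definition of $(p,\alpha,L_0)$-admissibility with the entropy bound rounded down to an integer. Every admissible string is nearly admissible. For large $\lambda$, every nearly admissible string is $(p,\alpha-\epsilon/2,L_0)$-admissible.

Given the replies, a polynomial-size circuit can test near admissibility. It stores the integers $\lfloor pL\rfloor$ and $\lfloor\alpha L\log|\Sigma|\rfloor$ for all $L\le L_{\max}$. It computes edit distances, and compares products of the model's probabilities with powers of two.

Now define a distinguisher for the PRC. It samples the marked sets and runs the adversary against $\mathsf{Wat}$, taking the codewords from its oracle. It outputs $1$ if $y$ is nearly admissible and $\mathcal E$ fails. It can test $\mathcal E$ efficiently without $\mathsf{sk}$, since it knows the codewords, the radii and the marked sets.

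With a uniform oracle, the distinguisher outputs $1$ with negligible probability, by Lemma B.7 applied with $\epsilon/2$. By undetectability of the PRC, the same holds with the oracle $\mathsf{Encode}(\mathsf{sk})$.

In the real experiment, $\mathcal E$ implies that the detector calls $\mathsf{Decode}(\mathsf{sk},J,0^J)$ on a set $J$ where a genuine codeword vanishes. That call returns $\mathsf{True}$ by robustness of the PRC. Hence the probability that $y$ is admissible and rejected is negligible. ∎

Lemmas B.1, B.2 and B.8 prove Theorem 4.1. Together with Theorem 3.3, they prove Theorem 4.2.

## C The lower bound and the binary PRC

*Proof of Proposition 4.3.* Choose $\gamma\in(0,p)$ with $\gamma(1+\log(1/p))\le\epsilon$, and a rational $p'\in(p-\gamma,p)$. Fix a token $\sigma\in\Sigma$. The model outputs $L=\max\{L_1,\lambda\}$ independent tokens. Each equals $\sigma$ with probability $1-p'$, and is otherwise uniform on $\Sigma\setminus\{\sigma\}$.

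By Hoeffding's inequality, the fraction of tokens different from $\sigma$ lies in $[p-\gamma,p]$ except with negligible probability. This event is efficiently testable, so the same holds for the output of any undetectable scheme.

Each token other than $\sigma$ has probability $p'/(|\Sigma|-1)\le2p/|\Sigma|$. On the event above, the entropy rate is therefore at least
$$(p-\gamma)\log_{|\Sigma|}\frac{|\Sigma|}{2p}\ \ge\ p\log_{|\Sigma|}\frac{|\Sigma|}{2p}-\epsilon\ \ge\ \alpha ,$$
and at most $pL$ substitutions turn the text into $\sigma^L$. Robustness would force the detector to accept the fixed string $\sigma^L$ with probability $1-\mathrm{negl}(\lambda)$. This contradicts soundness. ∎

*Proof of Corollary 4.4.* Apply Theorem 4.2 to the model that outputs $L_0$ uniform bits. Use $\mathsf{Wat}$ as the encoder and $\mathsf{Detect}$ as the decoder, rejecting inputs longer than $2L_0$. Undetectability and soundness carry over directly.

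Every output of this model has entropy rate exactly $1$. The function $\alpha^\star(p)=2p\log(16/p)$ is increasing on $(0,1)$ and equals $1$ at $p=1/16$. For $p<1/16$, robustness therefore follows with $\epsilon=1-\alpha^\star(p)>0$. ∎

## D Technical tools

**Theorem D.1** (Lattice algorithms).

(a) [KB79] *A basis of the integer kernel of an integer matrix can be computed in deterministic polynomial time.*

(b) [Sch87; see also GN08] *There is a deterministic algorithm that takes a basis of an integer lattice of rank $d$ and an integer $\beta\ge2$ dividing $d$. It returns a nonzero lattice vector whose Euclidean norm is at most $\beta^{O(d/\beta)}$ times the minimum. Its running time is $\beta^{O(\beta)}$ times a polynomial in the input length.*

**Lemma D.2** (Tail bounds).

(a) *Suppose each of $N$ successive events has probability at most $\theta$, conditioned on any outcome of the earlier ones. Then at least $j$ of them occur with probability at most*
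$$\binom Nj\theta^j\le\frac{(N\theta)^j}{j!}\le\Big(\frac{eN\theta}{j}\Big)^j .$$

(b) *A sum of independent indicators with mean at least $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.*

Part (a) is a union bound over $j$-element subsets, and part (b) is the multiplicative Chernoff bound.
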